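# A SHORT PROOF OF STRONG CONVERGENCE OF A TWO-STEP INERTIAL ALGORITHM FOR THE VARIATIONAL INEQUALITY OVER A SPLIT COMMON FIXED POINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Feng and Wang proved that a self-adaptive two-step inertial algorithm converges strongly to the solution of a strongly monotone, Lipschitz continuous variational inequality in a real Hilbert space. The constraint set is the nonempty solution set of a split common fixed point problem with multiple output sets, for demicontractive mappings $T_i$ with $I-T_i$ demiclosed at the origin. We give a short, self-contained proof of their theorem under the same conditions on the control parameters. We show that every sufficiently late iteration either ends in a prescribed ball around the solution or reduces the distance to it by a fixed multiple of the step size. The proof needs no preliminary bound on the iterates, no division into monotone and non-monotone cases, and no auxiliary lemma on real sequences.

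**Keywords.** Demicontractive mapping; Hybrid steepest descent method; Inertial method; Split common fixed point problem; Strong convergence.

## 1. Introduction

Let $\Omega$ be a nonempty closed convex set in a real Hilbert space $\mathscr H$, and let $F:\mathscr H\to\mathscr H$. A solution of the *variational inequality problem* $\mathrm{VIP}(F,\Omega)$ is a point $u^*\in\Omega$ satisfying

$$\langle Fu^*,u-u^*\rangle\ge 0,\quad \forall u\in\Omega. \tag{1.1}$$

When $\Omega$ is the fixed point set of a nonexpansive mapping $S$, the *hybrid steepest descent method* $x^{k+1}=(I-\alpha_kF)Sx^k$ of Yamada [17] treats (1.1) without projecting onto $\Omega$. Versions for quasi-nonexpansive mappings, and for sequences of them, appear in [1, 4, 5, 18].

The constraint set considered here goes back to the *split feasibility problem* of Censor and Elfving [6]. In 2020, Reich et al. [11] allowed several output sets. In 2022, Wang [15] studied the corresponding problem for demicontractive mappings $T_0,\dots,T_N$ and bounded linear operators $A_1,\dots,A_N$. Its solution set is

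$$\Omega=\mathrm{Fix}(T_0)\cap\bigcap_{i=1}^N A_i^{-1}\big(\mathrm{Fix}(T_i)\big). \tag{1.2}$$

Recently, Kang, Feng and Wang [8], building on Thuy and Tung [14], combined a self-adaptive step size, two inertial terms and a steepest descent step to solve (1.1) over (1.2). Their proof of strong convergence first bounds the iterates and then derives a recursion for $\|x^k-u^*\|^2$. It goes on to treat two cases, one by Xu's lemma [16] and the other by Maingé's lemma [9].

The usual way to shorten such a proof is to apply a lemma of Saejung and Yotkaew [12] or of He and Yang [7]. This moves the two cases into a statement about real sequences, while the boundedness step and the recursion remain to be proved. A related scalar lemma, with a direct proof, was used by Barros et al. [2, Lemma 3.1] for Halpern's iteration in $\mathbb R^n$.

In this paper, we prove [8, Theorem 3.1], with its hypotheses unchanged, from a single alternative. If $F$ is $\eta$-strongly monotone and the other hypotheses hold, then for each $\varepsilon>0$ and all large $k$,

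$$\|x^{k+1}-u^*\|\le\max\Big\{2\varepsilon,\ \|w^k-u^*\|-\tfrac{\eta}{2}\varepsilon\alpha_k\Big\}, \tag{1.3}$$

where $w^k$ is the extrapolated point. This holds however the points $w^k$ are chosen. The inertial terms therefore cost one triangle inequality, and convergence follows by summation.

Two ideas behind (1.3) are borrowed. Examining only the indices at which the distance fails to decrease is Maingé's idea [9]. The alternative between being near the solution and making progress proportional to the step size is classical for subgradient methods (see, e.g., [13, Chapter 2]). Our contribution is to combine them in one inequality, (3.6) below, which gives boundedness, vanishing residuals and the final contradiction.

## 2. Preliminaries

This section fixes the terminology and proves two standard facts.

Weak and strong convergence are written $\rightharpoonup$ and $\to$. Besides the Banach contraction principle, we use only the following basic properties of Hilbert spaces [3]. A bounded sequence has a weakly convergent subsequence, a weakly convergent sequence is bounded, and bounded linear operators preserve weak convergence. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $p=P_Cx$ if and only if $p\in C$ and $\langle x-p,u-p\rangle\le0$ for all $u\in C$.

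**Definition 2.1.** A mapping $T:\mathscr H\to\mathscr H$ is

1. *$\ell$-Lipschitz continuous* if $\|Tx-Ty\|\le\ell\|x-y\|$ for all $x,y$;
2. *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;
3. *$\kappa$-demicontractive*, where $\kappa\in[0,1)$, if its fixed point set $\mathrm{Fix}(T)$ is nonempty and $\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2$ for all $x$ and all $p\in\mathrm{Fix}(T)$.

We call $I-T$ *demiclosed at the origin* if $x_k\rightharpoonup p$ and $x_k-Tx_k\to0$ imply $Tp=p$.

**Lemma 2.2** (cf. [10]). *If $T$ is $\kappa$-demicontractive, then $\mathrm{Fix}(T)$ is closed and convex, and every $p\in\mathrm{Fix}(T)$ satisfies*

$$2\langle x-Tx,x-p\rangle\ge(1-\kappa)\|x-Tx\|^2,\quad\forall x\in\mathscr H. \tag{2.1}$$

*Proof.* Expanding $\|Tx-p\|^2=\|(x-p)-(x-Tx)\|^2$ in the definition gives (2.1). Conversely, a point $p$ satisfying (2.1) is fixed, as the choice $x=p$ shows. For each $x$, the inequality in (2.1) defines a closed convex set of points $p$, and $\mathrm{Fix}(T)$ is the intersection of these sets. □

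**Lemma 2.3** (cf. [17]). *Let $F$ be $\eta$-strongly monotone and $\ell$-Lipschitz continuous with $\ell\ge\eta$, and put $\mu=\eta/2$. For $0<t\le\eta/\ell^2$, the mapping $I-tF$ is $(1-\mu t)$-Lipschitz continuous. Moreover, $\mathrm{VIP}(F,C)$ has exactly one solution for every nonempty closed convex set $C$.*

*Proof.* We have $\mu t\le1/2$ and

$$\|(I-tF)x-(I-tF)y\|^2\le(1-2\eta t+\ell^2t^2)\|x-y\|^2,$$

where $1-2\eta t+\ell^2t^2\le1-\eta t\le(1-\mu t)^2$. The solutions of $\mathrm{VIP}(F,C)$ are the fixed points of the contraction $P_C(I-tF)$. □

## 3. The Two-step Inertial Algorithm and a Short Proof of Its Convergence

We work under the assumptions of [8]:

**(A1)** $A_i:\mathscr H\to\mathscr H_i$ $(1\le i\le N)$ are bounded linear operators between real Hilbert spaces, with adjoints $A_i^*$, and $\mathscr H_0=\mathscr H$;

**(A2)** $F:\mathscr H\to\mathscr H$ is $\eta$-strongly monotone and $\ell$-Lipschitz continuous;

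**(A3)** for $0\le i\le N$, the mapping $T_i:\mathscr H_i\to\mathscr H_i$ is $\kappa_i$-demicontractive and $I-T_i$ is demiclosed at the origin;

**(A4)** the set $\Omega$ in (1.2) is nonempty.

With $\tau=\min_{1\le i\le N}(1-\kappa_i)$, the conditions on the parameters are:

**(C1)** $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$;

**(C2)** $\rho_k\in(0,\tau)$ and $\liminf_k\rho_k(\tau-\rho_k)>0$;

**(C3)** $\beta_k\in(\kappa_0,1)$ and $\liminf_k(\beta_k-\kappa_0)(1-\beta_k)>0$;

**(C4)** $\eta_k>0$ and $\eta_k/\alpha_k\to0$.

Enlarging $\ell$ if necessary, we assume $\ell\ge\eta$, and we put $\mu=\eta/2$. The set $\Omega$ is closed and convex by Lemma 2.2 and (A1). Hence, by Lemma 2.3, $\mathrm{VIP}(F,\Omega)$ has a unique solution, which we denote by $u^*$.

**Theorem 3.1** ([8, Theorem 3.1]). *Assume* (A1)–(A4) *and* (C1)–(C4). *Fix $\bar\theta,\bar\delta>0$ and $x^0,x^1,x^2\in\mathscr H$. For $k\ge2$, let*

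$$w^k=x^k+\theta_k(x^k-x^{k-1})+\delta_k(x^{k-1}-x^{k-2}), \tag{3.1}$$

$$\begin{cases}y^k=\beta_kw^k+(1-\beta_k)T_0w^k,\\ z^k=y^k-\gamma_kg_k,\\ x^{k+1}=z^k-\alpha_kFz^k.\end{cases} \tag{3.2}$$

*Here*

$$\theta_k=\min\Big\{\frac{\eta_k}{\|x^k-x^{k-1}\|},\bar\theta\Big\},\qquad \delta_k=-\min\Big\{\frac{\eta_k}{\|x^{k-1}-x^{k-2}\|},\bar\delta\Big\},$$

*with $\eta_k/0=+\infty$, and*

$$g_k=\sum_{i=1}^NA_i^*(I-T_i)A_iy^k,\qquad s_k=\sum_{i=1}^N\|(I-T_i)A_iy^k\|^2,\qquad \gamma_k=\begin{cases}\rho_ks_k/\|g_k\|^2,&g_k\ne0,\\0,&g_k=0.\end{cases}$$

*Then $\{x^k\}$ converges strongly to the unique solution $u^*$ of $\mathrm{VIP}(F,\Omega)$.*

**Remark 3.2.** Each inertial term in (3.1) has norm at most $\eta_k$, so

$$\|w^k-x^k\|\le2\eta_k. \tag{3.3}$$

Nothing else about (3.1) will be used.

The proof rests on two lemmas. In both, (A1)–(A4) and (C1)–(C3) are in force, $\{w^k\}$ is an *arbitrary* sequence in $\mathscr H$, and $y^k,z^k,x^{k+1}$ are given by (3.2). The first lemma is the familiar estimate for this step size (cf. [15] and [8, Lemma 3.3]), combined with demiclosedness.

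**Lemma 3.3.** *The numbers $\Delta_k=\|w^k-u^*\|-\|z^k-u^*\|$ are nonnegative. If $\Delta_k\to0$ and $z^k\rightharpoonup p$ along an infinite set of indices, then $p\in\Omega$.*

*Proof.* Put $a_k=(I-T_0)w^k$, so that $y^k=w^k-(1-\beta_k)a_k$. By (2.1),

$$2\langle a_k,w^k-u^*\rangle\ge(1-\kappa_0)\|a_k\|^2,$$

$$2\langle g_k,y^k-u^*\rangle=2\sum_{i=1}^N\langle(I-T_i)A_iy^k,A_iy^k-A_iu^*\rangle\ge\tau s_k.$$

In particular, $g_k=0$ forces $s_k=0$. Let $q_k=s_k/\|g_k\|$, with $q_k=0$ when $g_k=0$. Then, for every $k$,

$$s_k=q_k\|g_k\|,\qquad\gamma_k\|g_k\|=\rho_kq_k,\qquad\gamma_ks_k=\rho_kq_k^2.$$

Expanding the squares and using the two inequalities above, we obtain

$$\begin{aligned}\|z^k-u^*\|^2&\le\|y^k-u^*\|^2-\rho_k(\tau-\rho_k)q_k^2\\&\le\|w^k-u^*\|^2-(\beta_k-\kappa_0)(1-\beta_k)\|a_k\|^2-\rho_k(\tau-\rho_k)q_k^2.\end{aligned} \tag{3.4}$$

Thus $\Delta_k\ge0$.

Now take all limits along the given set of indices. There $\{z^k\}$ is bounded, so

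$$\|w^k-u^*\|^2-\|z^k-u^*\|^2=\Delta_k\big(\Delta_k+2\|z^k-u^*\|\big)\to0.$$

By (3.4), (C2) and (C3), $a_k\to0$ and $q_k\to0$. Since $\|w^k-y^k\|\le\|a_k\|$ and $\|y^k-z^k\|=\rho_kq_k$, we get $w^k\rightharpoonup p$ and $A_iy^k\rightharpoonup A_ip$. With $L=\sum_i\|A_i\|^2$, the Cauchy–Schwarz inequality gives $s_k^2=q_k^2\|g_k\|^2\le Lq_k^2s_k$, so $s_k\le Lq_k^2\to0$. Demiclosedness now yields $T_0p=p$ and $T_iA_ip=A_ip$ for $1\le i\le N$. □

**Lemma 3.4.** *Let $\varepsilon>0$. For all sufficiently large $k$,*

$$\|x^{k+1}-u^*\|\le\max\big\{2\varepsilon,\ \|w^k-u^*\|-\mu\varepsilon\alpha_k\big\}. \tag{3.5}$$

*Proof.* Suppose that (3.5) fails for all $k$ in an infinite set $J$. We may assume that $\alpha_k\le\eta/\ell^2$ on $J$. For $k\in J$ we have $\|x^{k+1}-u^*\|>2\varepsilon$, so we can define

$$b_k=\frac{\langle Fu^*,u^*-x^{k+1}\rangle}{\|x^{k+1}-u^*\|}\le\|Fu^*\|.$$

Take the inner product of the identity

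$$x^{k+1}-u^*=\big[(I-\alpha_kF)z^k-(I-\alpha_kF)u^*\big]-\alpha_kFu^*$$

with the unit vector in the direction of $x^{k+1}-u^*$. By Lemma 2.3,

$$\|x^{k+1}-u^*\|\le(1-\mu\alpha_k)\|z^k-u^*\|+\alpha_kb_k.$$

For $k\in J$ the left side exceeds $\|w^k-u^*\|-\mu\varepsilon\alpha_k$. Therefore

$$\frac{\Delta_k}{\alpha_k}+\mu\|z^k-u^*\|<\mu\varepsilon+b_k,\quad\forall k\in J. \tag{3.6}$$

Both terms on the left are nonnegative, and the right side is at most $\mu\varepsilon+\|Fu^*\|$. Hence $\{z^k\}_{k\in J}$ is bounded, and $\Delta_k\to0$ along $J$ because $\alpha_k\to0$. After shrinking $J$, we have $z^k\rightharpoonup p$ along $J$, and $p\in\Omega$ by Lemma 3.3.

Since $F$ is Lipschitz continuous, $x^{k+1}-z^k=-\alpha_kFz^k\to0$ along $J$. Consequently,

$$\liminf_{k\in J}\|z^k-u^*\|\ge2\varepsilon,\qquad\lim_{k\in J}\langle Fu^*,u^*-x^{k+1}\rangle=\langle Fu^*,u^*-p\rangle\le0,$$

where the last inequality is (1.1). The denominator of $b_k$ exceeds $2\varepsilon$, so $\limsup_{k\in J}b_k\le0$. Dropping $\Delta_k/\alpha_k$ from (3.6) and passing to the limit gives $2\mu\varepsilon\le\mu\varepsilon$, a contradiction. □

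*Proof of Theorem 3.1.* Write $d_k=\|x^k-u^*\|$. Fix $\varepsilon>0$ and put $c=\mu\varepsilon/2$. By Lemma 3.4 and (C4), there is $K$ such that (3.5) holds and $2\eta_k\le c\alpha_k$ for all $k\ge K$. For these $k$, (3.3) gives $\|w^k-u^*\|\le d_k+c\alpha_k$, and so

$$d_{k+1}\le\max\{2\varepsilon,\ d_k-c\alpha_k\}.$$

By induction,

$$d_n\le\max\Big\{2\varepsilon,\ d_K-c\sum_{k=K}^{n-1}\alpha_k\Big\},\quad\forall n\ge K. \tag{3.7}$$

The sum diverges by (C1), so $d_n\le2\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x^n\to u^*$. □

**Remark 3.5.** The argument is simpler than the proof in [8], and than its abbreviation by the lemmas of [7, 12], in three respects.

(a) Boundedness is needed only at the indices where (3.5) would fail, and there it is read off from (3.6). No separate boundedness step is required.

(b) Lemma 3.4 concerns distances rather than their squares. The expansion of the inertial terms in [8, (3.15)–(3.16)] is thereby replaced by (3.3).

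(c) The induction (3.7) applies whether or not $\{d_k\}$ is eventually monotone. It replaces both cases of [8] and both scalar lemmas used there.

The same proof covers other extrapolation rules, including any fixed number of inertial terms of norm at most $\eta_k$ each.

**Corollary 3.6.** *Assume* (A1)–(A4) *and* (C1)–(C3). *Let $\{x^k\}$ satisfy* (3.2), *where the points $w^k$ obey $\|w^k-x^k\|\le\xi_k+e_k$ with $\xi_k,e_k\ge0$, $\xi_k/\alpha_k\to0$ and $\sum_ke_k<\infty$. Then $x^k\to u^*$.*

*Proof.* With the notation above, for every sufficiently large $K$ and all $k\ge K$ we have $d_{k+1}\le\max\{2\varepsilon,d_k-c\alpha_k\}+e_k$. By induction, (3.7) holds with $\sum_{k=K}^{n-1}e_k$ added to its right side. Thus $\limsup_nd_n\le2\varepsilon+\sum_{k\ge K}e_k$. Let $K\to\infty$ and then $\varepsilon\to0$. □

## 4. An Example

We close with an instance in which the iterates can be computed exactly and the distance to the solution is not eventually monotone.

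**Example 4.1.** *Let $\mathscr H=\mathscr H_1=\mathbb R$, $N=1$, $A_1=T_1=I$, $T_0x=-2x$ and $Fx=x+1$. Choose $\beta_k=2/3$, $\rho_k=1/2$ and $\eta_k=\alpha_k^2$, where $\alpha_k=1/k$ for even $k$ and $\alpha_k=1/(3k)$ for odd $k$.*

**Solution.** Since $|T_0x|^2=|x|^2+\frac13|x-T_0x|^2$, we may take $\kappa_0=1/3$, and clearly $\kappa_1=0$. All hypotheses of Theorem 3.1 hold, with $\Omega=\{0\}$ and $u^*=0$. Whatever the value of $w^k$, (3.2) gives $y^k=z^k=0$, so

$$|x^{k+1}-u^*|=\alpha_k,\quad\forall k\ge2.$$

As $\alpha_{k+1}>\alpha_k$ for every odd $k$, the distance increases infinitely often. This is the situation that requires Maingé's lemma in [8]. In (3.5) it needs no separate treatment, because the late increases all take place inside the ball of radius $2\varepsilon$.
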